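# AVERAGE WIDTH OPTIMALITY AMONG ALL SIMULTANEOUS CONFIDENCE PROCEDURES

Claude

*Autonomous unpublished manuscript*

Taut simultaneous confidence bounds are known to minimize a weighted average width among bounds whose center and shape are fixed in advance. We determine when they remain optimal, in the minimax sense, against every confidence procedure. For two-sided bounds, in any dimension and over any region, this happens if and only if the coverage probability has elasticity at most one with respect to the critical constant. When the condition fails we find a minimax procedure. For one-sided bounds we give a necessary condition and a sufficient condition which differ by an explicit small amount.

*AMS 2020 subject classifications.* 62J15, 62C20, 52A40.

*Key words and phrases.* Simultaneous confidence bounds, multilinear regression, minimax, Minkowski inequality.

**1. Introduction.** Naiman (1984), extending a theorem of Bohrer (1973) on Scheffé's bound, proved that a taut confidence bound has least average width with respect to a suitable measure. His Theorems 2.2 and 3.2 treat finite regions and simple linear regression over an interval. The competitors are centered at the least squares estimate, have a nonrandom shape, and belong to a class $C$ of sufficiently wide bounds. We remove the restrictions on the region and on the competitors.

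Let $Y=M\beta+e$, where $M$ is a known $n\times k$ matrix of rank $k<n$, $e\sim N(0,\sigma^2I_n)$, and $\beta,\sigma$ are unknown. After a linear change of parameters, $M'M=I_k$. Let $\hat\beta$ and $S^2$ be the usual estimators, and put
$$\nu=n-k,\qquad V=S/\sigma,\qquad B=(\beta-\hat\beta)/S .$$
Then $B$ has density $g(b)\propto(\nu+\|b\|^2)^{-(k+\nu)/2}$. Write $G(K)=P(B\in K)$, and let $F$ and $T$ be the distribution functions of $\|B\|$ and of Student's $t_\nu$.

Let $X$ be a nonempty Borel subset of $R^k\setminus\{0\}$. A *bound* is a Borel function $\phi:X\to[0,\infty]$. It stands for the two-sided intervals $x'\hat\beta\pm S\phi(x)$, or for the one-sided intervals $(-\infty,x'\hat\beta+S\phi(x)]$. Its coverage probability is $p(\phi)=G(A(\phi))$, where
$$A(\phi)=\{b:|x'b|\le\phi(x),\text{ all }x\in X\}$$
in the two-sided case, and the absolute value is omitted in the one-sided case. Statements which name neither case apply to both. Let $h_K(x)=\sup_{b\in K}x'b$. The bound is *taut* (Wynn and Bloomfield, 1971) if $\phi=h_{A(\phi)}$ on $X$.

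A *weight* is a Borel measure $\mu$ on $X$ with $0<\int\|x\|\,d\mu<\infty$. Put $w(\phi)=\int\phi\,d\mu$. We call $\phi$ *$\mu$-optimal* if $w(\phi)\le w(\psi)$ for every bound $\psi$ with $p(\psi)\ge p(\phi)$.

A *procedure* reports closed intervals $J(x)$, $x\in X$, whose endpoints are arbitrary Borel functions of $x$, $Y$ and an independent random number. It has level $1-\alpha$ if
$$P_{\beta,\sigma}\{x'\beta\in J(x),\text{ all }x\in X\}\ge1-\alpha\quad\text{for all }\beta,\sigma .$$
(This event is the complement of an analytic set, so its probability is defined.) In the two-sided case let $W(x)$ be half the length of $J(x)$. In the one-sided case $J(x)=(-\infty,J_+(x)]$, and $W(x)=(J_+(x)-x'\hat\beta)^+$. For fixed $q>0$ the *risk* is
$$\rho(J)=\sup_{\beta,\sigma}E_{\beta,\sigma}\Big\{\sigma^{-1}\int W\,d\mu\Big\}^q. \tag{1.1}$$
The case of chief interest is $q=1$, the expected average width. A bound has risk $\kappa w(\phi)^q$, where $\kappa=EV^q$. A procedure is *minimax* if it has least risk among all procedures of level $1-\alpha$. For a bound this is a stronger property than $\mu$-optimality, since competitors may now shrink the center, fit the shape to the data, and vary the width from sample to sample.

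Define
$$D(\phi)=\frac{d}{dt}\,p(t\phi)\Big|_{t=1}.$$
Our main result, Theorem 4.1, says that a taut $\mu$-optimal two-sided bound with coverage probability $1-\alpha$ is minimax if and only if
$$D(\phi)\le q(1-\alpha). \tag{1.2}$$
It also gives a minimax procedure when (1.2) fails, and so settles the two-sided problem for all $k,\nu,X,\mu,\alpha$ and $q$. For $q=1$ and $\alpha=.05$, condition (1.2) holds for every region and every weight if $k\le33$ or $\nu\le53$. Neither number can be increased.

Earlier work on optimal shapes restricts the competitors. Piegorsch (1985) studied admissible forms of bands in simple linear regression. Freyberger and Rai (2018) optimized weighted width over taut bands, and Montiel Olea and Plagborg-Møller (2019) proved a minimax regret property among translation equivariant bands. Unrestricted minimax theorems exist for the expected *volume* of a confidence set; see Hooper (1982), Casella and Hwang (1991), and Evans, Hansen and Stark (2005). As in that literature, we use invariance and a Lagrange multiplier. Expected volume, however, is an integral of false coverage probabilities and can be minimized pointwise. For average width we need geometric inequalities instead.

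These come from weighted Brunn–Minkowski theory. Naiman's measure is a weighted surface area measure of $A(\phi)$. Minkowski inequalities and existence and uniqueness theorems for such measures are given by Livshyts (2019), Huang, Xi and Zhao (2021), and Kryvonos and Langharst (2023). For bounded $A(\phi)$, our preliminary Theorem 3.1 is largely a translation of that theory. We also use a Gaussian inequality of Milman, Nakamura and Tsuji (2026), for which the Appendix supplies a proof. An inequality from the preprint of Huang, Tang and Wang (2026) is used only for Theorem 2.1(b) and the resulting one-sided sufficient condition.

Section 2 compares the coverage probabilities of two bounds. Section 3 identifies the $\mu$-optimal bounds, and Section 4 contains the minimax theorems. In Section 5 we show that Scheffé's bound is the worst case for (1.2). Examples follow in Section 6.

**2. Inequalities for the coverage probability.** Let $U$ be the unit sphere. Let $X^\circ\subseteq U$ consist of the vectors $x/\|x\|$, $x\in X$, together with their negatives in the two-sided case. If $0<p(\phi)<1$, then $K=A(\phi)$ is a proper closed convex subset of $R^k$ with interior points. Its outer unit normal $n(b)$ is defined almost everywhere for the surface measure $\mathcal H$ on $\partial K$. Define a nonzero measure on $U$ by
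$$\tau_\phi(E)=\int_{\{b\in\partial K:\ n(b)\in E\}}g\,d\mathcal H .$$
We need the usual first variation formula in a form which allows $K$ to be unbounded.

LEMMA 2.1. *Let $0<p(\phi)<1$ and $K=A(\phi)$. Then $\tau_\phi$ is finite and is carried by the closure of $X^\circ$, and $h_K$ is $\tau_\phi$-integrable. Let $c$ be real, and let $f$ be continuous and positively homogeneous on $R^k$, and even in the two-sided case. For $\phi_t=(1+ct)\phi+tf$,*
$$\frac d{dt}G(A(\phi_t))\Big|_{t=0}=\int(ch_K+f)\,d\tau_\phi . \tag{2.1}$$

PROOF. A two-sided constraint is a pair of one-sided ones, so we use one-sided notation. Let $K$ contain the ball with center $b_0$ and radius $\varepsilon>0$. The vectors $x/\{\phi(x)-x'b_0\}$ have norm at most $1/\varepsilon$. Let $Q$ be the closure of the set consisting of these vectors and $0$. Put $a(y)=c+cy'b_0+f(y)$. For small $|t|$,
$$A(\phi_t)=b_0+\{v:N_t(v)\le1\},\qquad N_t(v)=\max_{y\in Q}\frac{y'v}{1+ta(y)} .$$
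With $R_t=1/N_t$, polar coordinates give
$$G(A(\phi_t))=\int_U\int_0^{R_t(v)}g(b_0+rv)r^{k-1}\,dr\,dv .$$

If $R_0(v)=\infty$, then $R_t(v)=\infty$. Elsewhere $R_t/R_0=1+O(t)$ uniformly. The support function $N_0$ is differentiable at almost every $v$, and there the maximizer $y_v\in Q$ is unique. At such a point, if $R_0(v)<\infty$, the derivative of $R_t(v)$ at $t=0$ is $R_0(v)a(y_v)$. Since $r^kg(b_0+rv)$ is bounded, dominated convergence shows that the left side of (2.1) equals
$$\int_{\{R_0<\infty\}}g(b)R_0(v)^k\,a(y_v)\,dv,\qquad b=b_0+R_0(v)v .$$

The vector $y_v$ is an outer normal at $b$ with $y_v'(b-b_0)=1$. Hence $y_v=n/\{n'(b-b_0)\}$, where $n=n(b)$, and $n$ lies in the closure of $X^\circ$. Formula (2.1) now follows from
$$R_0^k\,dv=n'(b-b_0)\,d\mathcal H,\qquad a(y_v)\,n'(b-b_0)=ch_K(n)+f(n).$$
The first of these identities also shows that $\int n'(b-b_0)g\,d\mathcal H<\infty$. As $n'(b-b_0)\ge\varepsilon$, the finiteness assertions follow. □

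Taking $c=1$ and $f=0$ gives one formula for $D$, and differentiating $p(t\phi)=\int_Kt^kg(tb)\,db$ gives another:
$$D(\phi)=\int h_K\,d\tau_\phi=\int_K\Big\{k-\frac{(k+\nu)\|b\|^2}{\nu+\|b\|^2}\Big\}g(b)\,db. \tag{2.2}$$

DEFINITION 2.1. For a weight $\mu$, let $\mu^\circ$ be the image of $\|x\|\mu(dx)$ under $x\mapsto x/\|x\|$, averaged with its reflection in the two-sided case. We say that $\mu$ is *matched* to $\phi$ if $\mu^\circ$ is a positive multiple of $\tau_\phi$.

DEFINITION 2.2. A taut bound is *regular* if $0<p(\phi)<1$ and $\inf_X\phi(x)/\|x\|>0$.

For each $x$ we have $p(\phi)\le T(\phi(x)/\|x\|)$, and in the two-sided case $T$ may be replaced by $2T-1$. The condition on the infimum is therefore automatic for two-sided bounds with $p(\phi)>0$ and for one-sided bounds with $p(\phi)>1/2$. By (2.2), regular bounds have $D(\phi)>0$.

LEMMA 2.2. *If $K$ and $L$ are closed convex sets of positive measure and $0\le t\le1$, then*
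$$G((1-t)K+tL)^{-1/\nu}\le(1-t)G(K)^{-1/\nu}+tG(L)^{-1/\nu}. \tag{2.3}$$
*If $G(K)=G(L)=G(\tfrac12(K+L))$, then $K=L$.*

PROOF. Borell (1975) proved (2.3) for every finite measure with density $\Theta^{-(k+\nu)}$, where $\Theta$ is positive and convex. For $g$, the function $\Theta$ has a positive definite Hessian. So (2.3) also holds for the density $(\Theta+\varepsilon\eta)^{-(k+\nu)}$ when $\eta$ is smooth with compact support and $|\varepsilon|$ is small.

Suppose the three probabilities are equal. At $t=\frac12$, the difference between the two sides of (2.3) vanishes at $\varepsilon=0$ and does not change sign. Its derivative in $\varepsilon$ is therefore zero, which gives
$$\int\eta\,\Theta^{-(k+\nu+1)}\{1_K+1_L-2\cdot1_{(K+L)/2}\}\,db=0 .$$
Since $\eta$ is arbitrary, the expression in braces vanishes almost everywhere. Thus $1_K=1_L$ almost everywhere, and $K=L$. □

Huang, Tang and Wang (2026, Theorem 1.3) prove, for convex sets of positive measure, the Ehrhard-type inequality
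$$T^{-1}\{G((1-t)K+tL)\}\ge(1-t)T^{-1}\{G(K)\}+tT^{-1}\{G(L)\}. \tag{2.4}$$
For symmetric sets we use the next lemma. Its proof follows the mixing argument of Eskenazis, Nayar and Tkocz (2018).

LEMMA 2.3. *If $K$ and $L$ are closed, convex and symmetric about $0$, $r_0,r_1>0$ and $0\le t\le1$, then*
$$G\big(r_0^{1-t}r_1^t\{(1-t)K+tL\}\big)\ge G(r_0K)^{1-t}G(r_1L)^t. \tag{2.5}$$

PROOF. With the standard normal distribution $\gamma$ in place of $G$, this is Corollary 1.10 of Milman, Nakamura and Tsuji (2026); see the Appendix. Let $K_t$ be the set on the left of (2.5). The density of $\log V$ is $\ell(y)\propto\exp(\nu y-\nu e^{2y}/2)$, which is log-concave. Hence the functions $f_t(y)=\gamma(e^yK_t)\ell(y)$ satisfy
$$f_t((1-t)y_0+ty_1)\ge f_0(y_0)^{1-t}f_1(y_1)^t .$$
Since $\int f_t=G(K_t)$, the Prékopa–Leindler inequality gives (2.5). □

THEOREM 2.1. *Let $\phi$ be taut with $p=p(\phi)\in(0,1)$, and let $\mu^\circ=\tau_\phi$. Then $w(\phi)=D(\phi)$, and the following hold for every bound $\psi$ with $p(\psi)>0$ and $w(\psi)<\infty$.*

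(a) $w(\psi)-w(\phi)\ge\nu p\,[1-\{p/p(\psi)\}^{1/\nu}]$.

(b) $w(\psi)-w(\phi)\ge T'(z)\{T^{-1}(p(\psi))-z\}$, *where $z=T^{-1}(p)$.*

(c) *In the two-sided case,* $p(\psi)\le p\,\{w(\psi)/w(\phi)\}^{D(\phi)/p}$.

PROOF. Put $K=A(\phi)$ and $D=D(\phi)$. Tautness and (2.2) give $w(\phi)=D$. Let $L$ be the intersection of $A(\psi)$ with a large closed ball centered at $0$. Then $h_L$ is continuous and nonnegative, and $\int h_L\,d\tau_\phi\le w(\psi)$. As the ball grows, $G(L)\uparrow p(\psi)$.

Let $\Psi(s)$ be either $-s^{-1/\nu}$ or $T^{-1}(s)$. The set $A((1-t)\phi+th_L)$ contains $(1-t)K+tL$. Applying (2.3) or (2.4), and differentiating at $t=0$ by Lemma 2.1, we obtain
$$\Psi(G(L))-\Psi(p)\le\Psi'(p)\int(h_L-h_K)\,d\tau_\phi\le\Psi'(p)\{w(\psi)-w(\phi)\}.$$
This gives (a) and (b) in the limit.

For (c), fix $m>0$. By (2.5), applied to $K$ and $L/m$ with $r_0=1$ and $r_1=m$,
$$G\big(m^t(1-t)K+tm^{t-1}L\big)\ge p^{1-t}G(L)^t .$$
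Given $\varepsilon>0$, the set on the left lies in $A(\phi_t)$ for small $t>0$, where $\phi_t$ is formed with $c=\log m-1+\varepsilon$ and $f=(m^{-1}+\varepsilon)h_L$. Differentiate, let $\varepsilon\to0$, and let the ball grow. The result is
$$p\log\{p(\psi)/p\}\le(\log m-1)D+w(\psi)/m .$$
This holds for all $m>0$, and $D>0$, so $w(\psi)>0$. Now take $m=w(\psi)/D$. □

REMARK 2.1. The choice $\psi=t\phi$ with $t$ near $1$ shows that no other exponent is possible in (c). A Gaussian inequality with the corresponding exponent appears in Livshyts (2021, Proposition 3.22).

**3. Optimality among all bounds.** We first extend Naiman's theorems to arbitrary regions and dispense with the class $C$.

LEMMA 3.1. *Any sequence of bounds has a subsequence $\psi_j$ for which some taut bound $\psi$ satisfies $p(\psi)\ge\limsup p(\psi_j)$ and $w(\psi)\le\liminf w(\psi_j)$.*

PROOF. The distance functions of the sets $A(\psi_j)$ are 1-Lipschitz and vanish at $0$. Along a subsequence they converge to the distance function of a closed convex set $K$, which is symmetric in the two-sided case. A point outside $K$ is eventually outside $A(\psi_j)$, so $G(K)\ge\limsup p(\psi_j)$. Each point of $K$ is a limit of points of $A(\psi_j)$, so $h_K\le\liminf\psi_j$ on $X$. Let $\psi$ be the restriction of $h_K$ to $X$. Then $A(\psi)\supseteq K$, so $\psi$ is taut and $p(\psi)\ge G(K)$. Fatou's lemma gives the assertion about $w$. □

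THEOREM 3.1. *In* (a)–(c), *let $\phi$ be taut with $0<p(\phi)<1$.*

(a) *If $\mu$ is matched to $\phi$, then $\phi$ is $\mu$-optimal. Moreover, $p(\psi)\ge p(\phi)$ and $w(\psi)\le w(\phi)$ together imply $A(\psi)=A(\phi)$.*

(b) *If $\phi$ is regular and $\mu$-optimal, then $\mu$ is matched to $\phi$.*

(c) *A matched weight exists if and only if $\tau_\phi$ is carried by $X^\circ$. This is always so when $X^\circ$ is closed.*

(d) *Let $0<\alpha<1$, with $\alpha<1/2$ in the one-sided case. Every weight $\mu$ has exactly one taut $\mu$-optimal bound with coverage probability $1-\alpha$.*

PROOF. Optimality in (a) follows from Theorem 2.1(a). If $\psi$ is as stated, the same inequality shows that neither $\psi$ nor $(\phi+\psi)/2$ has coverage probability greater than $p(\phi)$. Now $A((\phi+\psi)/2)$ contains $\frac12\{A(\phi)+A(\psi)\}$. By (2.3), the three probabilities in Lemma 2.2 are equal, so $A(\psi)=A(\phi)$.

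For (b), comparison with a multiple of $\|x\|$ shows that $w(\phi)<\infty$. Take $(c,f)$ as in Lemma 2.1 with $cD(\phi)+\int f\,d\tau_\phi>0$. For small $t>0$, regularity makes $\phi_t$ a bound, and $p(\phi_t)>p(\phi)$. Therefore $cw(\phi)+\int f\,d\mu^\circ\ge0$. A linear functional which is nonnegative wherever a given nonzero linear functional is positive is a multiple of that functional. Hence $\mu^\circ=\{w(\phi)/D(\phi)\}\tau_\phi$.

Necessity in (c) is clear. Conversely, von Neumann's selection theorem gives a universally measurable map $s:X^\circ\to X$ with $s(u)/\|s(u)\|=u$, up to sign in the two-sided case. The image of $\tau_\phi(du)/\|s(u)\|$ under $s$ is a matched weight. The last assertion follows from Lemma 2.1.

For (d), Lemma 3.1 gives a taut $\psi$ minimizing $w$ subject to $p\ge1-\alpha$. The minimum is finite, and it is positive because $\inf\psi(x)/\|x\|>0$. If $p(\psi)>1-\alpha$, then $t\psi$ would do better for some $t<1$. Thus $p(\psi)=1-\alpha$ and $\psi$ is regular. Uniqueness follows from (b) and (a). □

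REMARK 3.1. The competitors used for (b) lie between two positive multiples of $\phi$, or are multiples of $\|x\|$. Each can be scaled down to have coverage probability exactly $p(\phi)$. So (b) also holds if only bounds of equal coverage probability are compared, as in Naiman's definition.

**4. Optimality among all procedures.** The first lemma turns an inequality for bounds into a lower bound for the risk of any procedure. Its proof is an averaging argument of Hunt–Stein type (Kiefer, 1957).

LEMMA 4.1. *Suppose that $\lambda>0$ and $p(\psi)\le a+\lambda w(\psi)^q$ for all bounds $\psi$. Then every procedure of level $1-\alpha$ satisfies*
$$\rho(J)\ge\kappa(1-\alpha-a)/\lambda .$$

PROOF. Let $\omega$ consist of the direction of the residual vector and the auxiliary random number. It is independent of $(B,V)$, and the law of $(\omega,B,V)$ does not depend on the parameters. The procedure is a function of $(\hat\beta,S,\omega)$. So are the bound $\psi=W/S$ and the closed convex set
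$$K=\{b:x'(\hat\beta+Sb)\in J(x),\text{ all }x\in X\}.$$
Coverage is the event $B\in K$, and the quantity in braces in (1.1) equals $Vw(\psi)$.

For each value of $(\hat\beta,S,\omega)$ we have
$$G(K)\le p(\psi). \tag{4.1}$$
In the one-sided case this holds because $K\subseteq A(\psi)$. In the two-sided case $\frac12(K-K)\subseteq A(\psi)$, and (2.3) gives $G(K)\le G(\frac12(K-K))$.

Fix $\varepsilon>0$ and put $w_1=\lambda^{-1/q}$. Choose $N$ so that $(\lambda/\kappa)E\{(Vw_1)^q-N\}^+\le\varepsilon$. Then for every constant $w\in[0,\infty]$,
$$(\lambda/\kappa)E\min\{(Vw)^q,N\}\ge\min(\lambda w^q,1)-\varepsilon. \tag{4.2}$$
Consider the following bounded function of $(\hat\beta,S,\omega,B,V)$:
$$Z=1\{B\in K\}-(\lambda/\kappa)\min\{(Vw(\psi))^q,N\}.$$
At every parameter value, $EZ\ge1-\alpha-(\lambda/\kappa)\rho(J)$. On the other hand, $a\ge p(0)\ge0$, so $p(\psi)\le a+\min(\lambda w(\psi)^q,1)$. If the first three arguments of $Z$ are held fixed and $(B,V)$ is integrated over its marginal law, then (4.1) and (4.2) show that the integral is at most $a+\varepsilon$.

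Now give $(\beta,\log\sigma)$ the uniform prior on the cylinder $\|\beta\|\le e^{2j}$, $0\le\log\sigma\le j$. Given $(B,V)=(b,v)$,
$$(\hat\beta,\log S)=(\beta-\sigma vb,\ \log\sigma+\log v).$$
This map is one-to-one and preserves Lebesgue measure. On the cylinder it moves the first component by at most $e^jv\|b\|$ and the second by $|\log v|$. The fraction of the cylinder mapped outside the cylinder therefore tends to zero as $j\to\infty$.

By dominated convergence, the total variation distance between the laws of $(\hat\beta,S,\omega,B,V)$ and $(\beta,\sigma,\omega,B,V)$ tends to zero. Under the second law the first three components are independent of the last two. Hence
$$1-\alpha-(\lambda/\kappa)\rho(J)\le a+\varepsilon ,$$
and we let $\varepsilon\to0$. □

LEMMA 4.2. *Let $\phi$ be regular, with $p(\phi)=1-\alpha$ and $w(\phi)<\infty$. If $D(\phi)>q\{1-\alpha-p(0)\}$, then $\phi$ is not minimax.*

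PROOF. Since $D(\phi)>0$, we have $p(0)<1-\alpha$. For $t>1$, use the zero bound with probability
$$\varepsilon=\frac{p(t\phi)-p(\phi)}{p(t\phi)-p(0)},$$
and use $t\phi$ otherwise. The coverage probability is exactly $1-\alpha$. The ratio of the risk to that of $\phi$ is
$$(1-\varepsilon)t^q=1+(t-1)\Big\{q-\frac{D(\phi)}{1-\alpha-p(0)}\Big\}+o(t-1),$$
which is less than $1$ for $t$ close to $1$. □

THEOREM 4.1. *Consider the two-sided case. Let $\mu$ be any weight, $0<\alpha<1$ and $q>0$. Let $\phi$ be the taut $\mu$-optimal bound with coverage probability $1-\alpha$.*

(a) *$\phi$ is minimax if and only if $D(\phi)\le q(1-\alpha)$.*

(b) *If $D(\phi)>q(1-\alpha)$, there is a taut $\mu$-optimal bound $\phi^*$ with $1-\alpha<p(\phi^*)<1$ and $D(\phi^*)=qp(\phi^*)$. The procedure which uses $\phi^*$ with probability $(1-\alpha)/p(\phi^*)$, and the zero bound otherwise, is minimax.*

(c) *In all cases, the minimax risk is at least $1-\alpha$ times the risk of $\phi$.*

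PROOF. Since $p(0)=0$, necessity in (a) is Lemma 4.2. For sufficiency, put $p=1-\alpha$ and $D=D(\phi)$, and let $\theta=D/(qp)\le1$. By Theorem 3.1(b) we may rescale $\mu$ so that $\mu^\circ=\tau_\phi$. Let $\psi$ be any bound and $m=w(\psi)/w(\phi)$. Theorem 2.1(c) and the inequality $s^\theta\le1+\theta(s-1)$ give
$$p(\psi)\le p\,(m^q)^\theta\le p+\frac Dq\,(m^q-1). \tag{4.3}$$
Apply Lemma 4.1 with $a=p-D/q$ and $\lambda=D/\{qw(\phi)^q\}$. It gives $\rho(J)\ge\kappa w(\phi)^q$, which is the risk of $\phi$.

For (b), Lemma 3.1 provides a taut $\phi^*$ minimizing $w(\psi)^q/p(\psi)$ subject to $p(\psi)\ge1-\alpha$. This bound is $\mu$-optimal and has $w(\phi^*)<\infty$. Coverage probability one would force $\phi^*\equiv\infty$, so $p(\phi^*)<1$ and $\phi^*$ is regular. Comparison with $t\phi^*$ for $t>1$ gives $D(\phi^*)\le qp(\phi^*)$. Thus $\phi^*\ne\phi$, and Theorem 3.1(d) implies $p(\phi^*)>1-\alpha$. Values of $t$ slightly less than $1$ are then also allowed, so $D(\phi^*)=qp(\phi^*)$.

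Inequality (4.3), written for $\phi^*$, becomes
$$p(\psi)\le p(\phi^*)\,w(\psi)^q/w(\phi^*)^q .$$
By Lemma 4.1 with $a=0$, every procedure of level $1-\alpha$ satisfies
$$\rho(J)\ge\kappa(1-\alpha)\,w(\phi^*)^q/p(\phi^*).$$
The procedure in (b) has level $1-\alpha$ and attains this value. Part (c) follows, since $w(\phi^*)\ge w(\phi)$ and $p(\phi^*)<1$. □

REMARK 4.1. If $\nu\ge2$, the direction of the residual vector can serve as the random number, so the theorem is also true for nonrandomized procedures. The procedure in (b) is not recommended for use. Its role is to determine the minimax risk.

We turn to one-sided bounds. For $\alpha<1/2$ let $z=T^{-1}(1-\alpha)$, and define
$$\delta=\sup\{T(s):\ T(s)>1-\alpha+T'(z)(s-z)\}.$$
We have $T'\ge T'(z)$ on $[-z,z]$ and $T'\le T'(z)$ on $[z,\infty)$. Thus $T$ lies on or below its tangent at $z$ throughout $[-z,\infty)$, and $\delta\le\alpha$. The number $\delta$ depends only on $\alpha$ and $\nu$, and it can be far smaller than $\alpha$. For $\alpha=.05$ it is about $10^{-6}$ when $\nu=10$, and less than $10^{-13}$ in the normal limit.

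THEOREM 4.2. *Consider the one-sided case. Let $\mu$ be any weight, $0<\alpha<1/2$ and $q\ge1$. Let $\phi$ be the taut $\mu$-optimal bound with coverage probability $1-\alpha$. Then $\phi$ is minimax if $D(\phi)\le q(1-\alpha-\delta)$. It is not minimax if $D(\phi)>q\{1-\alpha-p(0)\}$, and in particular if* (1.2) *fails.*

PROOF. The second assertion is Lemma 4.2. For the first, use the notation and normalization of the preceding proof, and let $w(\psi)<\infty$. If $p(\psi)>\delta$, the definition of $\delta$ and Theorem 2.1(b) give
$$p(\psi)\le p+T'(z)\{T^{-1}(p(\psi))-z\}\le p+D(m-1)\le p+\frac Dq(m^q-1).$$
If $p(\psi)\le\delta$, the inequality between the two outer terms still holds, because $\delta\le p-D/q$. Apply Lemma 4.1 as before. □

REMARK 4.2. Theorem 4.2 leaves undecided an interval of values of $D(\phi)/q$ whose length is at most $\delta$. Criterion (1.2) cannot carry over unchanged, since $p(0)$ may be positive for one-sided bounds.

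**5. Scheffé's bound as the worst case.** The next result replaces (1.2) by a condition which does not involve the region or the weight. For $0<s<1$ let $y$ be the $s$-quantile of $\chi^2_j$, and put
$$d_j(s)=2(y/2)^{j/2}e^{-y/2}/\Gamma(j/2).$$

THEOREM 5.1. *Let $0<\alpha<1$ and $r=F^{-1}(1-\alpha)$.*

(a) *Every bound with coverage probability $1-\alpha$ satisfies $D(\phi)\le rF'(r)<k(1-\alpha)$.*

(b) *The taut $\mu$-optimal two-sided bounds with coverage probability $1-\alpha$ are minimax for all $X$ and $\mu$ if and only if $rF'(r)\le q(1-\alpha)$. In particular this holds at every level when $q\ge k$.*

(c) *$rF'(r)\le\min\{d_k(1-\alpha),d_\nu(\alpha)\}$. The left side tends to $d_k(1-\alpha)$ as $\nu\to\infty$, and to $d_\nu(\alpha)$ as $k\to\infty$.*

PROOF. The expression in braces in (2.2) is a decreasing function of $\|b\|$, and it is less than $k$ for $b\ne0$. By the Neyman–Pearson lemma, the ball of radius $r$ maximizes the last integral in (2.2) among sets with $G(K)=1-\alpha$. This ball is $A(\phi)$ for Scheffé's bound $\phi\equiv r$ on $X=U$, for which $p(t\phi)=F(tr)$. This proves (a). That bound is taut and the uniform weight is matched to it, so (b) follows from Theorem 4.1(a).

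For (c), let $\xi_j$ have the law of $\frac12\log\chi^2_j$. Its density is log-concave and equals $d_j(s)$ at its $s$-quantile. Hence $d_j$ is concave. Up to an additive constant, $\log\|B\|$ is the difference $\xi_k-\xi_\nu$ of independent variables, and its density at $\log r$ is $rF'(r)$. Conditioning on each variable in turn gives
$$rF'(r)=E\,d_k\{P(\|B\|\le r\mid\xi_\nu)\}=E\,d_\nu\{P(\|B\|>r\mid\xi_k)\}.$$
The conditional probabilities have means $1-\alpha$ and $\alpha$, so Jensen's inequality gives the bound. As $j\to\infty$, $\xi_j-\frac12\log j\to0$ in probability. The corresponding conditional probability then converges in probability to its mean, and the limits follow by bounded convergence. □

REMARK 5.1. In (a), one may replace $k$ by the dimension of the span of $X$, also in the definition of $F$. Indeed $p(t\phi)$ depends only on the projection of $B$ on that span.

The quantity $d_j(s)$ is nondecreasing in $j$. This follows from the same use of Jensen's inequality, because $\xi_j$ is distributed as $\xi_{j+1}$ plus half the logarithm of an independent beta variable. Numerical evaluation gives Table 1.

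TABLE 1. *For $q=1$, all taut $\mu$-optimal two-sided bounds are minimax if $k\le k_0$ or $\nu\le\nu_0$. By Theorem 5.1, neither $k_0$ nor $\nu_0$ can be increased.*

| $1-\alpha$ | $k_0$ | $d_{k_0}(1-\alpha)$ | $d_{k_0+1}(1-\alpha)$ | $\nu_0$ | $d_{\nu_0}(\alpha)$ | $d_{\nu_0+1}(\alpha)$ |
|---|---|---|---|---|---|---|
| .90 | 9 | .877 | .918 | 18 | .894 | .923 |
| .95 | 33 | .947 | .960 | 53 | .947 | .957 |

**6. Examples.** Throughout this section $q=1$.

(i) *Simple linear regression.* Here $k=2$ and $F(r)=1-(1+r^2/\nu)^{-\nu/2}$, so
$$rF'(r)=\nu\alpha(1-\alpha^{2/\nu})\le-2\alpha\log\alpha .$$
The right side is at most $1-\alpha$ for $\alpha\le.28$, and at most $1-2\alpha$ for $\alpha\le.18$. Over a closed finite interval, every taut bound with $0<p(\phi)<1$ has a matched weight by Theorem 3.1(c). For that weight it is minimax whenever its coverage probability is at least $.72$ in the two-sided case, or at least $.82$ in the one-sided case. At these levels, the optimality in Naiman's Theorem 3.2 holds against all procedures. This includes his hyperbolic and trapezoidal examples.

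(ii) *Pairwise comparisons.* In a balanced one-way layout, let $X$ be the set of pairwise contrasts. Tukey's intervals are given by a constant bound, which is taut because the contrasts have equal length. By permutation symmetry, counting measure is matched to it. Remark 5.1 and Table 1 show that, with at most 34 treatments, Tukey's 95% intervals minimize the maximum expected total length, in units of $\sigma$, among all 95% simultaneous intervals.

(iii) *Scheffé-type bounds and Lebesgue measure.* Let $k\ge2$, and let $X$ be a bounded set with nonempty interior in a hyperplane which misses the origin, as in a model with an intercept. The bound $\phi(x)=c\|x\|$, $c>0$, is regular. If $u$ is the direction of an interior point of $X$, then $h_{A(\phi)}=c\|\cdot\|$ near $u$, so $cu$ is the only boundary point with normal $u$. On these directions $\tau_\phi$ is therefore uniform.

Radial projection from the hyperplane to $U$ has Jacobian proportional to $\|x\|^{-k}$. Hence a matched weight has density proportional to $\|x\|^{-(k+1)}$ in the interior of $X$. By Theorem 3.1(b), $\phi$ is never optimal for Lebesgue measure. Naiman's Theorem 5.1 gives this conclusion for $k=2$, balanced designs and sufficiently long intervals.

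## APPENDIX

**The Gaussian case of (2.5).** The inequality is due to Milman, Nakamura and Tsuji (2026). We prove it here by the $L^2$ method of Cordero-Erausquin, Fradelizi and Maurey (2004).

By monotone convergence we may take $K$ and $L$ compact. The set
$$\Gamma=\{(t,b):0\le t\le1,\ b\in(1-t)K+tL\}$$
is compact, convex and symmetric in $b$. Convolve $j\,\mathrm{dist}(\cdot,\Gamma)$ with a smooth radial probability density supported in the ball of radius $j^{-2}$. This gives a smooth convex function $\Theta_j\ge0$, even in $b$, whose derivatives are bounded, and $e^{-\Theta_j}\to1_\Gamma$ pointwise.

Put $c=\log(r_1/r_0)$ and $s=s(t)=r_0^2e^{2ct}$. The Gaussian measure of the set on the left of (2.5) is
$$(s/2\pi)^{k/2}\int1_\Gamma(t,b)\,e^{-s\|b\|^2/2}\,db .$$
Since $\log s$ is affine in $t$, it suffices to prove, for $\Theta=\Theta_j$, the concavity of
$$\Lambda(t)=\log\int e^{-H(t,b)}\,db,\qquad H=\Theta+s\|b\|^2/2 .$$

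Fix $t$, and take expectations under the probability density proportional to $e^{-H(t,\cdot)}$. Dots denote derivatives in $t$, and $\nabla$ acts on $b$. Then $\Lambda''=\mathrm{Var}\,\dot H-E\ddot H$, where
$$\dot H=\dot\Theta+cs\|b\|^2,\qquad\ddot H=\ddot\Theta+2c^2s\|b\|^2 .$$

Let $\mathcal Lu=\Delta u-(\nabla H)'\nabla u$. The functions $\mathcal Lu$, with $u$ smooth and compactly supported, are dense among the square integrable functions of mean zero (Cordero-Erausquin, Fradelizi and Maurey, 2004). Since $H$ and $\dot H$ are even, even functions $u$ suffice to approximate $\dot H-E\dot H$. Integration by parts gives
$$\mathrm{Var}\,\dot H=\sup_{u\text{ even}}\big\{-2E(\nabla\dot H)'\nabla u-E(\mathcal Lu)^2\big\}. \tag{A.1}$$
With $\zeta=\nabla u$, it also gives
$$E(\mathcal Lu)^2=\sum_iE\|\nabla\zeta_i\|^2+E\,\zeta'(\nabla^2\Theta+sI)\zeta .$$

Each $\zeta_i$ is odd and so has mean zero. As $\nabla^2H\ge sI$, the variance inequality of Brascamp and Lieb (1976) yields $E\|\nabla\zeta_i\|^2\ge sE\zeta_i^2$. The expression in braces in (A.1) is therefore at most
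$$E\{-2(\nabla\dot\Theta)'\zeta-\zeta'(\nabla^2\Theta)\zeta\}+E\{-4cs\,b'\zeta-2s\|\zeta\|^2\}.$$
The first integrand is at most $\ddot\Theta$, because $\Theta$ is convex in $(t,b)$. The second is at most $2c^2s\|b\|^2$, because $\|\zeta+cb\|^2\ge0$. Thus $\mathrm{Var}\,\dot H\le E\ddot H$, and $\Lambda''\le0$. □
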